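\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,enumerate}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{nul}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\EE{\mathcal{E}}
\def\GG{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\MM{\mathcal{M}}
\def\TT{\mathcal{T}}
\def\VV{\mathcal{V}}
\def\e{\varepsilon}
\newcommand{\etc}{,\ldots,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

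\title[Exact large deviations for the rank]{Exact large deviation asymptotics for the rank of a random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an $n\times n$ matrix whose entries are independent copies of an arbitrary non-constant real random variable. For $2\le k\le cn$, we compute the probability that $\rank(A)\le n-k$ with an exponentially small relative error. The main term comes from rows or columns which vanish or coincide up to sign. For random signs, the probability equals
\[
 \big(1+O(e^{-cn})\big)\,2^{k+1}\stir{n}{n-k}\,2^{-kn},
\]
where $\stir{n}{n-k}$ is a Stirling number of the second kind.
\end{abstract}

\maketitle

\section{Introduction}\label{sec: intro}

The study of degenerate random matrices began with Koml\'os \cite{Komlos}, who showed that an $n\times n$ matrix with independent Bernoulli$(1/2)$ entries is singular with probability $o(1)$. Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that this probability is exponentially small, and Tikhomirov \cite{Tikh} showed that it equals $(1/2+o(1))^n$. For independent identically distributed (i.i.d.) entries taking finitely many values, the singularity probability is now known up to a factor $1+o(1)$. This is due to Jain, Sah and Sawhney \cite{JSS sing} for laws which are not uniform on their support, and to Hu, Song and Wu \cite{HSW} for uniform laws.

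Less is known about $\P(\rank(A)\le n-k)$ for $k\ge2$. Rudelson \cite{R rank} proved the large deviation inequality
\begin{equation}\label{eq: Rudelson}
 \P(\rank(A)\le n-k)\le \exp(-c'kn)
\end{equation}
for i.i.d. non-constant subgaussian entries and $k\le c\sqrt n$. Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} obtained \eqref{eq: Rudelson} for random signs and all $k\le n$. Polavarapu \cite{Pol} extended their result to independent entries whose atoms have mass bounded away from $1$. For Bernoulli$(p)$ entries with $p\le 1/2$, the probability is $(1-p+o(1))^{kn}$. This was shown by Jain, Sah and Sawhney \cite{JSS rank} for fixed $k$, and by Song and Wang \cite{SW} for $k=o(\sqrt{\log n})$.

All these results estimate the logarithm of the probability. Jain, Sah and Sawhney \cite{JSS rank} conjectured that for a finitely supported law and a fixed $k$, the probability itself is accounted for, up to a factor $1+o(1)$, by rows or columns which vanish or agree up to sign. Huang \cite{Huang} proved a statement of this kind for very sparse Bernoulli matrices.

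We find the asymptotics for every fixed law, with no assumption on its support or moments, and for $k$ up to a constant multiple of $n$. If the entries have no atoms, then $A$ is almost surely invertible, so we leave this case aside. We call a random variable \emph{uniform} if it is uniformly distributed on a finite set. The number of partitions of an $n$-element set into $r$ non-empty classes is denoted by $\stir nr$.

\begin{theorem}\label{thm: main}
Let $\xi$ be a non-constant real random variable having an atom, and set $p(x)=\P(\xi=x)$. Let $A$ be an $n\times n$ matrix whose entries are independent copies of $\xi$. There is $c>0$ for which the following holds.
\begin{enumerate}[\rm(i)]
\item If $\xi$ is not uniform and $1\le k\le cn$, then $\P(\rank(A)\le n-k)$ equals
\[
 \big(1+O(e^{-cn})\big)\Bigg[2\binom nk p(0)^{kn}+\binom n{k+1}\sum_{i=0}^{k+1}\binom{k+1}{i}\Big(\sum_{x}p(x)^ip(-x)^{k+1-i}\Big)^n\Bigg].
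\]
\item If $\xi$ is uniform on a set $\Sigma$ of cardinality $q$ and $2\le k\le cn$, then
\[
 \P(\rank(A)\le n-k)=\big(2+O(e^{-cn})\big)\,q^{-kn}\sum_{z}\binom nz\stir{n-z}{n-k}\gamma^{k-z}.
\]
Here $\gamma=2$ if $\Sigma=-\Sigma$, and $\gamma=1$ otherwise. The sum runs over $0\le z\le k$ if $0\in\Sigma$, and consists of the term $z=0$ otherwise.
\end{enumerate}
In both cases, conditionally on $\rank(A)\le n-k$, with probability $1-O(e^{-cn})$ the rank is $n-k$ and $A$ has, up to sign, exactly $n-k$ distinct non-zero rows or exactly $n-k$ distinct non-zero columns. The constant $c$ and the implicit constants depend only on the law of $\xi$.
\end{theorem}

Random signs give the formula in the abstract. For Bernoulli$(p)$ entries and $2\le k\le cn$, the probability is, up to a factor $1+O(e^{-cn})$,
\[
 \begin{cases}
 2\binom nk(1-p)^{kn} & \text{if } p<1/2,\\[2pt]
 2\stir{n+1}{n+1-k}\,2^{-kn} & \text{if } p=1/2,\\[2pt]
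 2\binom n{k+1}\big(p^{k+1}+(1-p)^{k+1}\big)^n & \text{if } p>1/2.
 \end{cases}
\]
Our argument does not give the asymptotics for $k=1$ and uniform $\xi$. In that case the formula in (ii) holds with a polynomially small relative error by \cite[Corollary 1.2]{HSW}.

\begin{remark}
Theorem \ref{thm: main}, together with the known case $k=1$, implies \cite[Conjecture 1.2]{JSS rank} on the exponential rate. The stronger conjecture stated after it attributes the main term to $t$ zero rows and one group of $k-t+1$ rows equal up to sign, or to the same configuration of columns. Part (i) proves this for non-uniform laws, and shows that only $t=0$ and $t=k$ matter. Part (ii) shows that for uniform laws several groups must be allowed. For fixed $k$, a single group contributes $O(n^{k+1}q^{-kn})$, whereas the probability has order $n^{2k}q^{-kn}$.
\end{remark}

\begin{remark}
A restriction $k\le cn$ with $c$ depending on $\xi$ is necessary in (i). Fix $\alpha\in(0,1/2)$, put $k=\lfloor\alpha n\rfloor$, and let $p(1)=p(2)=\beta$, $p(3)=1-2\beta$, where $2^{-\alpha}<2\beta<1$. The expression in square brackets is then $(2+o(1))\binom n{k+1}2^n\beta^{(k+1)n}$. The rank is also at most $n-k$ if exactly $k+2$ rows belong to $\{1,2\}^n$ and these rows take two distinct values. This has probability
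\[
 (1+o(1))\binom n{k+2}\binom{2^n}{2}2^{k+2}\beta^{(k+2)n},
\]
which is larger by a factor of order $2^k(2\beta)^n\to\infty$.
\end{remark}

Inequality \eqref{eq: Rudelson} was motivated in part by a question of Feige and Lellouche \cite{FL} from quantitative group testing, which concerns the minimal rank of the $m\times m$ submatrices of an $m\times n$ Bernoulli matrix. In \cite{R rank}, the deficiency of this rank is found up to a constant factor for $m^2\le n\le\exp(c\sqrt m)$. Lemma \ref{lem: submatrices} below finds it up to an additive constant for $m\le n\le\exp(m/\log m)$.

\section{Notation and the outline of the proof}

\subsection{Notation}
The law of $\xi$ is fixed, and all constants may depend on it. The values of $c,c',C$ can differ between occurrences. We say that a statement holds \emph{for small $k/n$} if it holds whenever $k\ge1$ and $k/n$ is below a positive threshold depending on the parameters fixed so far. This forces $n$ to be large. Accordingly, $o(n)$ denotes a quantity whose ratio to $n$ tends to $0$ as $k/n\to0$. The same conventions apply with another letter in place of $k$.

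We write $[n]=\{1\etc n\}$. For $S\subset[n]$, we regard $\R^S$ as a coordinate subspace of $\R^n$, denote the projection onto it by $P_S$, and put $x_S=P_Sx$. The letter $X$ stands for a vector whose coordinates are independent copies of $\xi$. Its dimension will be clear from the context. An \emph{i.i.d. matrix} is a matrix of independent copies of $\xi$. All functions of a subspace appearing below are Borel on the Grassmannian.

For a matrix $B$, let $B_I$ be the submatrix with rows in $I$, and let $B_{I,J}$ be the submatrix with rows in $I$ and columns in $J$. The \emph{nullity} of a set $I$ of rows is
\[
 \nul(I)=\nul_B(I)=|I|-\rank(B_I).
\]

\subsection{Outline of the proof}
The probability in question is $\exp(-\Theta(kn))$, and we can afford errors of only $e^{o(n)}$. We therefore work with exact linear relations and use no nets. In place of the division into compressible and incompressible vectors used in \cite{RV,R rank}, we select a \emph{core}. This is a set of $O(k)$ rows such that the dependencies not contained in it are well spread over the other rows.

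Section \ref{sec: dense} treats the dependencies within the core. We show that all of them, except those appearing in Theorem \ref{thm: main}, cost an additional factor $e^{-cn}$.

Section \ref{sec: spread} contains the main step. It shows that if the row span $V$ of a random matrix is spread in $b$ directions, then outside an event of probability $e^{-Mbn}$, a typical random vector is not much more likely to fall into $V$ than to hit a given point. Here $M$ is an arbitrarily large constant. For $b=1$ and finitely supported laws, estimates of this type come from Tikhomirov's inversion of randomness \cite{Tikh,JSS sing}. Our proof is built on the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, see also \cite{TV,HKSS,Pol}. That argument shows that $V$ is unlikely to be the row span if there is a way to guess vectors of $V$ which is more efficient than sampling rows. The cited papers guess with independent lazy vectors. We guess adaptively: we first recover most of $V$ by ordinary sampling, and then use the recovered part to predict further vectors. The interplay of the $\ell_\infty$ and $\ell_2$ norms at this step is inspired by \cite{Tikh}.

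The two estimates are combined in Section \ref{sec: rank}. For non-uniform laws, the spread dependencies are negligible because of the gap between the Shannon entropy and the collision entropy of $\xi$, as in \cite{JSS sing}. Uniform laws have no such gap. For them we apply Section \ref{sec: spread} to the rows and to the columns simultaneously, and this is where $k\ge2$ is used.

\section{Preliminary results}

\subsection{Atoms and typical vectors}
Put $\theta_0=1$, and for $s\ge1$ let
\[
 \beta=\max_xp(x),\qquad \kappa_s=\sum_xp(x)^{s+1}=\E p(\xi)^s,\qquad \theta_s=\max\big(p(0)^s,\kappa_s\big).
\]
Then $\kappa_1\le\beta<1$, and $\kappa_1=\beta$ if and only if $\xi$ is uniform. We have $\beta^{s+1}\le\theta_s\le\beta^s$ and $\kappa_1\theta_s\le\theta_{s+1}\le\beta\theta_s$. For the inequality $\kappa_1\theta_s\le\theta_{s+1}$, note that $\kappa_{s+1}\ge\kappa_1\kappa_s$, and that $p(0)^s\ge\kappa_s$ implies $p(0)\ge\kappa_1$. The probabilities below will be compared with
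\[
 \Theta_s=\begin{cases}\theta_s^n&\text{if $\xi$ is not uniform},\\ n^sq^{-sn}&\text{if $\xi$ is uniform}.\end{cases}
\]
In both cases,
\begin{equation}\label{eq: Theta}
 \Theta_s\ge\beta^{(s+1)n},\qquad \kappa_1^n\Theta_s\le\Theta_{s+1}\le n\beta^n\Theta_s.
\end{equation}

If $L$ is an invertible affine map of $\R^d$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq: CS}
 \E\prod_{i=1}^dp\big((LX)_i\big)=\sum_{x\in\R^d}\prod_{i=1}^dp(x_i)\prod_{i=1}^dp\big((Lx)_i\big)\le\kappa_1^d.
\end{equation}
In particular, if a linear form $\ell$ involves at least two variables, then every atom of $\ell(X)$ has mass at most $\kappa_1$.

Let $\phi(x)=\min\big(\Lambda,\log(1/p(x))\big)$, and fix the constants $0<h\le\Lambda$ as follows. In the uniform case, $h=\Lambda=\log q$. Otherwise, Jensen's inequality gives $\E\log(1/p(\xi))>\log(1/\kappa_1)$, where the left side may be infinite. We can then choose $\Lambda$ and $h$ so that
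\begin{equation}\label{eq: gap h}
 \log(1/\kappa_1)<h<\E\phi(\xi).
\end{equation}
A vector $x\in\R^n$ is \emph{typical} if $\sum_i\phi(x_i)\ge hn$. In the uniform case $X$ is always typical. By Hoeffding's inequality, in either case there is $c_0>0$ with
\begin{equation}\label{eq: atypical}
 \P(X\text{ is not typical})\le e^{-c_0n}.
\end{equation}

The first bound in the next lemma goes back to Odlyzko \cite{Odl}.

\begin{lemma}\label{lem: Odlyzko}
Let $H\subset\R^n$ be an affine subspace of dimension $d$. Then $\P(X\in H)\le\beta^{n-d}$, and for any $u$,
\[
 \P\Big(X\in H,\ \sum_i\phi(X_i)\ge u\Big)\le e^{-u+\Lambda d}.
\]
\end{lemma}

\begin{proof}
Condition on $d$ coordinates which determine a point $x$ of $H$. The other coordinates must take the values $x_i$. This has probability $\prod p(x_i)$, and $p(x_i)\le\min(\beta,e^{-\phi(x_i)})$.
\end{proof}

\subsection{The core of a matrix}

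\begin{definition}
Let $T\ge1$ and $b\ge0$ be integers. A subspace $V\subset\R^n$ is \emph{$(T,b)$-spread} if there are disjoint $b$-element sets $F_1\etc F_T\subset[n]$ such that for each $t$, the coordinate vectors $e_i$, $i\in F_t$, are linearly independent modulo $V$. Equivalently, $P_{F_t}V^\perp=\R^{F_t}$ for each $t$.

A set $I$ of rows of a matrix is \emph{$T$-dense} if $\nul(I\setminus I')\le\nul(I)-|I'|/T$ for all $I'\subset I$.
\end{definition}

A spread subspace remains spread if $T$ or $b$ is decreased. Taking $I'=I$ shows that a $T$-dense set satisfies $|I|\le T\nul(I)$. For a matrix $B$, put
\[
 \psi(B)=\max_I\big(\nul_B(I)-|I|/T\big).
\]
Any set $I$ attaining this maximum is called a \emph{$T$-core} of $B$.

\begin{lemma}[Core]\label{lem: core}
Let $B$ have $m$ rows and rank $m-k$, and let $I$ be a $T$-core of nullity $s$. Then $I$ is $T$-dense, and the column span $V$ of $B$ is $(T,k-s)$-spread, with the sets $F_t$ disjoint from $I$.
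\end{lemma}

\begin{proof}
Density follows by comparing $I$ with its subsets. For $E\subset[m]$, let $r(E)$ be the rank of the vectors $e_i$, $i\in E$, modulo $V$. Then $r(E)=\dim P_EV^\perp=k-\nul([m]\setminus E)$. For $E=[m]\setminus I$ we get $r(E)=k-s$, and for every $E'\subset E$,
\[
 r(E)-r(E\setminus E')=\nul(I\cup E')-\nul(I)\le|E'|/T.
\]
By Edmonds' base packing theorem \cite{Edm}, a matroid on $E$ with rank function $r$ has $T$ disjoint bases if and only if $|E'|\ge T(r(E)-r(E\setminus E'))$ for all $E'\subset E$. These bases are the required sets.
\end{proof}

\subsection{Concentration and almost periods}
Part (a) of the next lemma is a form of Hal\'asz's inequality \cite{Hal}, see also \cite{FJZ}. Part (b) says that a random vector has few almost periods modulo a spread subspace. It plays the role of the relative anticoncentration inequality of \cite{HKSS}. Its proof uses Beckner's sharp Hausdorff--Young inequality \cite{Beck}, in the spirit of the bounds for densities of sums in \cite{BC}. This inequality states that for $r\ge2$, $r'=r/(r-1)$ and $\Phi\in L_{r'}(\R^b)$,
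\begin{equation}\label{eq: Beckner}
 \|\widehat\Phi\|_r^r\le\Big(\frac{(r')^{r-1}}{r}\Big)^{b/2}\norm{\Phi}_{r'}^r\le\Big(\frac er\Big)^{b/2}\norm{\Phi}_{r'}^r,
\end{equation}
where $\widehat\Phi(\omega)=\int\Phi(x)e^{2\pi i\langle x,\omega\rangle}dx$.

\begin{lemma}\label{lem: Fourier}
There is a constant $C_0$ with the following property. Let $U\subset\R^n$ be $(T,b)$-spread with sets $F_1\etc F_T$, and let $F$ be their union. Let $Y$ be a random vector in $\R^n$ and let $\EE$ be an event. Assume that the coordinates $Y_i$, $i\in F$, are independent copies of $\xi$, jointly independent of $(Y_{[n]\setminus F},\one_\EE)$. For $y\in\R^n/U$, set
\[
 f(y)=\P(Y\in y,\ \EE),\qquad g(y)=\sum_{x\in\R^n/U}f(x)f(x-y).
\]
\begin{enumerate}[\rm(a)]
\item We have $\norm f_\infty\le(C_0/T)^{b/2}$.
\item If $r\ge2$, $T\ge C_0r$ and $g(0)>0$, then $Q=\{y:g(y)\ge(1-1/r)g(0)\}$ satisfies $|Q|\le4(e/r)^{b/2}/g(0)$.
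\end{enumerate}
\end{lemma}

\begin{proof}
Regard $\Gamma=\R^n/U$ as a discrete group. Its dual consists of the homomorphisms $\chi:\Gamma\to\R/\Z$, and $d\chi$ denotes the Haar probability measure on it. We write $|\cdot|_\circ$ for the distance to $0$ in $\R/\Z$.

For $i\in F$, let $w_i=e_i+U\ne0$, and let $\mu_i\in\ell_1(\Gamma)$ put mass $p(x)$ at $xw_i$ for every $x\in\R$. The atomic part of a convolution is the convolution of the atomic parts. Hence $|\widehat f|\le\prod_{i\in F}|\widehat\mu_i|$. If $\xi$ has two atoms $x_0\neq x_1$, then
\[
 |\widehat\mu_i(\chi)|^2\le1-2p(x_0)p(x_1)\big(1-\cos2\pi\chi((x_1-x_0)w_i)\big).
\]
If it has only one, then $|\widehat\mu_i|=\beta$. In both cases $|\widehat\mu_i(\chi)|\le\exp(-c|\chi(u_i)|_\circ^2)$, where $u_i$ is a non-zero multiple of $w_i$. By the inequality between the arithmetic and geometric means,
\begin{equation}\label{eq: Fourier decay}
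 |\widehat f(\chi)|\le\frac1T\sum_{t=1}^T\exp\Big(-cT\sum_{i\in F_t}|\chi(u_i)|_\circ^2\Big).
\end{equation}
For each $t$, the vectors $u_i$, $i\in F_t$, are linearly independent, so $\omega=(\chi(u_i))_{i\in F_t}$ is uniformly distributed on $(\R/\Z)^b$. Integrating \eqref{eq: Fourier decay} proves (a).

For (b), note that $Q$ is finite and non-empty, and let $\nu=\one_Q/|Q|$. Since $\widehat g=|\widehat f|^2$, the measure $\widehat g\,d\chi/g(0)$ is a probability measure. Moreover, $\int|\widehat\nu|\,\widehat g\,d\chi\ge\sum_y\nu(y)g(y)\ge(1-1/r)g(0)$. Jensen's inequality gives
\[
 \frac{g(0)}4\le\int|\widehat\nu|^r\,\widehat g\,d\chi\le\int|\widehat\nu|^r|\widehat f|\,d\chi.
\]
Take $C_0\ge2/c$. In view of \eqref{eq: Fourier decay}, it suffices to prove that for each $t$,
\begin{equation}\label{eq: smoothing}
 \int|\widehat\nu(\chi)|^r\exp\Big(-2r\sum_{i\in F_t}|\omega_i|_\circ^2\Big)d\chi\le\frac{(e/r)^{b/2}}{|Q|}.
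\end{equation}

Let $H\cong\Z^b$ be the group generated by $u_i$, $i\in F_t$. Choose representatives $a_l$ of the cosets of $H$ meeting $Q$, and define $\nu_l(z)=\nu(a_l+\sum_iz_iu_i)$ for $z\in\Z^b$. Replacing $\chi$ by $\chi+\chi'$, where $\chi'$ vanishes on $H$, does not change $\omega$. By the Hausdorff--Young inequality on $\Gamma/H$, the average of $|\widehat\nu(\chi+\chi')|^r$ over such $\chi'$ is at most $(\sum_l|\widehat\nu_l(\omega)|^{r'})^{r/r'}$.

Let $\Phi_l$ be the function on $\R^b$ equal to $\nu_l(z)$ on the unit cube centered at $z$. Then $\widehat\Phi_l(\omega)=\widehat\nu_l(\omega)\prod_i\frac{\sin\pi\omega_i}{\pi\omega_i}$. As $\frac{\sin\pi x}{\pi x}\ge e^{-2x^2}$ for $|x|\le1/2$, the left side of \eqref{eq: smoothing} is at most
\[
 \int_{\R^b}\Big(\sum_l|\widehat\Phi_l|^{r'}\Big)^{r/r'}d\omega\le\Big(\sum_l\|\widehat\Phi_l\|_r^{r'}\Big)^{r/r'}\le\Big(\frac er\Big)^{b/2}\norm\nu_{r'}^r
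\]
by Minkowski's inequality and \eqref{eq: Beckner}. Finally, $\norm\nu_{r'}^r=1/|Q|$.
\end{proof}

\section{Dense sets of rows}\label{sec: dense}

This section compares the possible dependencies within a core. We first name those which produce the main term. In the uniform case, the \emph{trivial} linear forms in variables $y_i$ are the forms $y_i$, the forms $-y_i$ if $\Sigma=-\Sigma$, and the zero form if $0\in\Sigma$.

\begin{definition}
A subspace $W\subset\R^m$ of codimension $s\ge1$ is \emph{elementary} in the following cases.
\begin{enumerate}[\rm(1)]
\item The variable $\xi$ is not uniform, and $W$ is defined either by the vanishing of $s$ coordinates, or by the equality of $s+1$ coordinates taken with prescribed signs.
\item The variable $\xi$ is uniform, and $W$ is defined by equating each of some $s$ coordinates to a trivial form in the other $m-s$ coordinates.
\end{enumerate}
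\end{definition}

\begin{proposition}\label{prop: dense}
For every $T$ there is $c>0$ such that the following holds for small $s/n$. Let $B$ be an $m\times n$ i.i.d. matrix, and let $\mathcal D$ be the event that the set of all its rows is $T$-dense and has nullity $s$. Then $\P(\mathcal D)\le e^{o(n)}\Theta_s$, and
\[
 \P(\mathcal D\text{ and the column span of $B$ is not elementary})\le e^{-cn}\Theta_s.
\]
\end{proposition}

We need one lemma for each type of law. In the first one, it is essential that the constant does not depend on $s$ or $j$.

\begin{lemma}\label{lem: gap}
Assume that $\xi$ is not uniform. Let $\ell_1\etc\ell_s$ be linear forms in $y_1\etc y_j$, $j\ge1$, such that every variable occurs in some form. Unless $j=1$ and all the forms are $\pm y_1$,
\[
 \E\prod_{i=1}^sp(\ell_i(X))\le(1-c)\theta_s.
\]
\end{lemma}

\begin{proof}
If $p(0)=\beta$, then $\theta_s=\beta^s$. Applying \eqref{eq: CS} with $d=1$ to a non-zero form bounds the expectation by $\kappa_1\beta^{s-1}$, which suffices.

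Assume now that $0$ is not in the set $\HH=\{x:p(x)=\beta\}$. Put
\[
 \bar p=p/\beta,\qquad\tau=\max_{x\notin\HH}\bar p(x)<1,\qquad\sigma=\P(\xi\in\HH)<1.
\]
Let $\mathcal A$ be the event that $\ell_i(X)\in\HH$ for all $i$. If some form is zero, then $\P(\mathcal A)=0$. If some form involves two variables, then $\P(\mathcal A)\le\sigma\kappa_1/\beta$. If some form is $\lambda y_l$ with $|\lambda|\notin\{0,1\}$, then $\lambda^{-1}\HH\ne\HH$, so $\P(\mathcal A)\le\sigma-(1-\tau)\beta$. In the remaining case, all forms are of the type $\pm y_l$ and $j\ge2$, so $\P(\mathcal A)\le\sigma^2$. Thus in all cases
\begin{equation}\label{eq: all heavy}
 \P(\mathcal A)\le\sigma-c.
\end{equation}

Next, if $v_1\etc v_s\in[0,\tau]\cup\{1\}$ and exactly $l<s$ of these numbers equal $1$, then
\begin{equation}\label{eq: AMGM}
 s\prod_iv_i\le\sum_iv_i^s-(1-\tau)^2l.
\end{equation}
To see this, assume that $v_1\le\tau$ and put $x=v_1^{s/(l+1)}\le\tau$. In the list $v_1^s\etc v_s^s$, replace $v_1^s$ and the $l$ ones by $l+1$ copies of $x$. The product is unchanged, and the sum decreases by $(1-x)\sum_{i=1}^l(1-x^i)\ge(1-\tau)^2l$. Now compare the arithmetic and geometric means of the new list.

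By \eqref{eq: AMGM}, $\E\prod_i\bar p(\ell_i(X))$ is at most the average of the numbers
\[
 a_i=\E\bar p(\ell_i(X))^s-(1-\tau)^2\big(\P(\ell_i(X)\in\HH)-\P(\mathcal A)\big).
\]
Let $\ell_i\ne0$. For $v>0$, the finite set $\{\bar p^s>v\}$ has the largest probability under the law of $\xi$ among all sets of its cardinality. Conditioning on all variables but one, we get $\P(\bar p(\ell_i(X))^s>v)\le\P(\bar p(\xi)^s>v)$. For $v\in(\tau,1)$, the set in question is $\HH$. Integration over $v$ yields
\[
 \E\bar p(\ell_i(X))^s\le\beta^{-s}\kappa_s-(1-\tau)\big(\sigma-\P(\ell_i(X)\in\HH)\big),
\]
and the last bracket is non-negative. Together with \eqref{eq: all heavy}, this gives $a_i\le\beta^{-s}\theta_s-c'$.

If $\ell_i=0$, then $a_i=\bar p(0)^s\le\min(\beta^{-s}\theta_s,\tau^s)$. This is at most $\beta^{-s}\theta_s-\beta/2$ once $s$ exceeds a constant $s_0$. For $s\le s_0$, we use that at least one form is non-zero. Hence the average of the $a_i$ is always at most $\beta^{-s}\theta_s-\min(\beta/2,c'/s_0)$. Since $\theta_s\le\beta^s$, the lemma follows.
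\end{proof}

Let $\xi$ be uniform. For non-zero $\lambda_1,\lambda_2$, the set $\lambda_1\Sigma+\lambda_2\Sigma$ has at least $2q-1>q$ elements. Therefore, for a form $\ell$ involving at least two variables,
\begin{equation}\label{eq: two variables}
 \P(\ell(X)\in\Sigma+x)\le1-q^{-2}\qquad\text{for all }x\in\R.
\end{equation}
Call a finite family $\mathcal F$ of forms \emph{restrictive} if
\[
 \P(\ell(X)\in\Sigma\text{ for all }\ell\in\mathcal F)\le e^{-c_*|\mathcal F|},
\]
where $c_*\le q^{-2}$ is a small positive constant. Every non-trivial form is restrictive by itself. The second greedy selection in the proof below also appears in the proof of \cite[Theorem 3.1]{HSW}.

\begin{lemma}\label{lem: forms}
Let $\xi$ be uniform, and let $c_*$ be small enough. Let $B'$ be a $j\times n$ matrix of rank $j\ge1$ with entries in $\Sigma$. Let $\LL$ be the set of linear forms on $\R^j$ which map all columns of $B'$ into $\Sigma$, and let $u$ be the largest size of a restrictive subfamily of $\LL$. Then $|\LL|\le jq^{Cu+1}$.
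\end{lemma}

\begin{proof}
Fix an integer $T_*$ with $q(C_0/T_*)^{1/2}\le1/e$. Take the largest $v\ge0$ for which there are $\ell_1\etc\ell_v\in\LL$ and disjoint $v$-element sets $F_1\etc F_{T_*}\subset[j]$ such that the coefficients of these forms on each $F_t$ make an invertible matrix. Let $E=\Span(\ell_1\etc\ell_v)$ and $F=\bigcup_tF_t$. Lemma \ref{lem: Fourier}(a), applied to the common kernel of these forms, gives
\begin{equation}\label{eq: first family}
 \P(\ell_1(X)\etc\ell_v(X)\in\Sigma)\le q^v(C_0/T_*)^{v/2}\le e^{-v}.
\end{equation}
For $\ell\in\LL$, let $\ell^{(t)}$ be the element of $\ell+E$ whose coefficients on $F_t$ vanish. If every $\ell^{(t)}$ involved at least $T_*$ variables outside $F$, we could enlarge the sets $F_t$ by distinct such variables and add $\ell$ to the family. This contradicts the choice of $v$. So one of the forms $\ell^{(t)}$, which we denote by $\ell'$, involves fewer than $T_*$ variables outside $F$.

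Declare the variables of $F$ used. As long as possible, select $\ell\in\LL$ such that $\ell'$ involves at least two unused variables, and declare all variables of $\ell'$ used. Suppose that $w$ forms get selected. They are distinct and do not belong to $E$.

For each of the $q^v$ values of $(\ell_1(X)\etc\ell_v(X))$ in $\Sigma^v$, the condition $\ell(X)\in\Sigma$ places $\ell'(X)$ in a fixed translate of $\Sigma$. Expose the variables in the order in which they were used, and apply \eqref{eq: two variables}. Together with \eqref{eq: first family}, this shows that all $v+w$ forms take values in $\Sigma$ with probability at most
\[
 \min\big(e^{-v},\,q^v(1-q^{-2})^w\big)\le e^{-c_*(v+w)}
\]
if $c_*$ is small enough. Thus $v+w\le u$, and at most $T_*u$ variables are used.

Every $\ell\in\LL$ now lies in the span of $E$, the used variables, and one more variable. So $\LL$ is covered by $j$ spaces of forms of dimension at most $(T_*+1)u+1$. A space of dimension $d$ contains at most $q^d$ elements of $\LL$, because evaluation on the columns of $B'$ maps them injectively to the points of $\Sigma^n$ in a $d$-dimensional subspace.
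\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: dense}]
We may assume that $s\le m\le Ts$. On $\mathcal D$, the rank of $B$ is $j=m-s$.

Suppose first that $\xi$ is not uniform. There are $e^{o(n)}$ elementary subspaces $W\subset\R^m$ of codimension $s$, and each satisfies $\P(X\in W)\le\theta_s$ by H\"older's inequality. It is therefore enough to prove the second bound.

Let $W$ be a non-elementary subspace which can be the column span on $\mathcal D$. After a permutation of coordinates,
\[
 W=\{(y,\ell_1(y)\etc\ell_s(y)):y\in\R^j\},\qquad\P(X\in W)=\E\prod_ip(\ell_i(X)),
\]
where $j\ge1$. Deleting any single row decreases the nullity, so each variable occurs in some form. Let $d$ be the dimension of the span of the forms. Deleting the first $j$ rows leaves nullity $s-d$, so $d\ge j/T$. Choose $d$ forms and $d$ variables with an invertible coefficient matrix, and condition on the other variables. Then \eqref{eq: CS} gives $\P(X\in W)\le\beta^{s-d}\kappa_1^d$. Combining this with Lemma \ref{lem: gap}, we get
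\[
 \P(X\in W)\le\theta_s\min\big(1-c,\ \beta^{-1}(\kappa_1/\beta)^{j/T}\big)\le\theta_se^{-c'j},
\]
where $c'$ depends on $T$. Some $j$ columns of $B$ span $W$, and the others belong to it. Hence the probability to be estimated is at most
\[
 \binom nj\big(\theta_se^{-c'j}\big)^{n-j}\le\theta_s^n\big(n\beta^{-s-1}e^{-c'n/2}\big)^j\le e^{-c'n/4}\Theta_s.
\]

Suppose now that $\xi$ is uniform. The case $j=0$ is immediate, so let $j\ge1$. At the cost of a factor $2^m=e^{o(n)}$, we can fix $j$ rows forming a matrix $B'$ of rank $j$. Define $\LL$ and $u$ as in Lemma \ref{lem: forms}. Given $B'$, the other $s$ rows belong to its row span with probability $|\LL|^sq^{-sn}$. If $u=0$, then all forms in $\LL$ are trivial. In this case the column span of $B$ is elementary and $|\LL|\le2j+1\le n$, so the contribution is at most $\Theta_s$.

Given $j$ linearly independent columns of $B'$, at most $q^j$ forms map them into $\Sigma$. Taking the union bound over these columns and over the restrictive families of such forms, we obtain for $l\ge1$
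\[
 \P(\rank(B')=j,\ u=l)\le\binom njq^{jl}e^{-c_*l(n-j)}\le e^{-c_*ln/2}.
\]
By Lemma \ref{lem: forms}, the case $u\ge1$ contributes at most
\[
 q^{-sn}n^s\sum_{l\ge1}q^{(C+1)ls}e^{-c_*ln/2}\le e^{-c_*n/4}\Theta_s.\qedhere
\]
\end{proof}

\section{Spread subspaces}\label{sec: spread}

For a subspace $V\subset\R^n$, define
\[
 \rho(V)=\max_{x\in\R^n}\P(X\in x+V,\ X\text{ is typical}).
\]
A \emph{shifted i.i.d. matrix} is the sum of an i.i.d. matrix and a deterministic one. A row or a column of such a matrix is called typical if its i.i.d. part is typical.

\begin{proposition}\label{prop: spread}
For any $\e\in(0,h)$ and $M>0$ there is $T$ such that the following holds for small $b/n$. If $m\le2n$ and $V$ is the row span of an $m\times n$ shifted i.i.d. matrix, then
\[
 \P\big(V\text{ is $(T,b)$-spread and }\rho(V)\ge e^{-(h-\e)n}\big)\le e^{-Mbn}.
\]
\end{proposition}

We begin with an abstract version of the swapping argument of \cite{KKS}. A \emph{guess} is a random pair $(W,Z)$ consisting of a subspace $W\subset\R^n$ and a weight $Z\ge0$. Its \emph{value} at a fixed subspace $V$ with $\rho(V)>0$ is
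\[
 \E\big[Z\,\one_{\{W\subset V\}}\,\rho(V)^{-\dim W}\big].
\]

\begin{lemma}[Swapping]\label{lem: swap}
Let $\VV$ be a Borel family of subspaces of $\R^n$ on which $\rho\ge e^{-hn}$. Assume that a guess $(W,Z)$ has value at least $L>0$ at every member of $\VV$. Then for any integer $u\ge1$, the row span $V$ of an $m\times n$ shifted i.i.d. matrix satisfies
\[
 \P(V\in\VV)\le2^m\big(e^{-c_0un}+e^{hun}L^{-1}\E Z\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq: atypical}, more than $u$ rows are atypical with probability at most $2^me^{-c_0un}$. Let $\mathcal A$ be the event that $V\in\VV$ and at most $u$ rows are atypical. Take the guess independent of the matrix. Then
\[
 L\,\P(\mathcal A)\le\E\big[\one_{\mathcal A}\,Z\,\one_{\{W\subset V\}}\,\rho(V)^{-\dim W}\big].
\]
For $I\subset[m]$, let $V_I$ be the span of $W$ and the rows in $I$. If $\mathcal A$ occurs and $W\subset V$, then there is a set $I$ containing all atypical rows such that $V_I=V$ and $|I|\le m-\dim W+u$.

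Fix $I$, and condition on $(W,Z)$ and on the rows in $I$. The other rows are all typical and lie in $V_I$ with probability at most $\rho(V_I)^{m-|I|}$. If $V_I\in\VV$ and $|I|\le m-\dim W+u$, then $\rho(V_I)^{m-|I|-\dim W}\le e^{hun}$. Summing over $I$, we get $L\,\P(\mathcal A)\le2^me^{hun}\E Z$.
\end{proof}

To construct a guess of high value, set
\[
 \rho_0=e^{-(h-\e)n},\qquad\eta=\frac{\e}{10\Lambda}<\frac1{10},\qquad\delta=\frac\eta{20},\qquad N=\Big\lfloor\frac{\eta n}2\Big\rfloor.
\]
For large $n$ we have $\delta n\le N/8$. Consider sets $S_0\subset S\subset[n]$ with $|S_0|=n-\lfloor4\eta n\rfloor$, and let
\[
 \TT=\Big\{x\in\R^n:\sum_{i\in S_0}\phi(x_i)\ge(h-4\eta\Lambda)n\Big\},\qquad d_0=\lceil|S|-\delta n\rceil\ge n/2.
\]
Every typical vector belongs to $\TT$. For a subspace $U\subset\R^n$ and a coset $y\in\R^n/U$, define
\[
 f_{S,U}(y)=\P(Y\in y\cap\TT),\qquad g_{S,U}(y)=\P(Y-Y'\in y,\ \ Y,Y'\in\TT),
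\]
where $Y,Y'$ are independent copies of $X_S$. These functions are related as in Lemma \ref{lem: Fourier}. In particular, $\norm{g_{S,U}}_\infty=g_{S,U}(0)=\norm{f_{S,U}}_2^2$, and this number increases with $U$. For $S\subset S'$,
\begin{equation}\label{eq: averaging}
 f_{S',U}(y)=\E f_{S,U}(y-X_{S'\setminus S}),\quad\text{so}\quad\norm{f_{S,U}}_\infty\ge\norm{f_{S',U}}_\infty\ge\rho(U).
\end{equation}

The next lemma deals with subspaces of proportional codimension, for which a direct argument is available. Let $Y_0,Y_1,\ldots$ be independent copies of $X_S$, and put $U_d=\Span(Y_1-Y_0\etc Y_d-Y_0)$. Let $\EE_d$ be the event that
\[
 Y_1\etc Y_d\in\TT,\qquad\dim U_d=d,\qquad f_{S,U_d}(Y_0+U_d)\ge\rho_0/2.
\]

\begin{lemma}[Large codimension]\label{lem: wide}
There is $c_1=c_1(\e)>0$ such that $\P(\EE_d)\le e^{-c_1n^2}$ for all large $n$ and all $d<d_0$.
\end{lemma}

\begin{proof}
Choose an integer $T_1$ with $(C_0/T_1)^{\delta/2}\le e^{-h}$, and put $a=\lfloor\eta n/T_1\rfloor$. Condition on $Y_0$. Let $\EE'$ be the event that $Y_1\etc Y_{d+a}\in\TT$ and the $(d+a)\times|S|$ matrix with rows $Y_i-Y_0$ has rank $d$. Then $\P(\EE')\ge(\rho_0/2)^a\P(\EE_d)$.

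On $\EE'$, choose a $T_1$-core $I$ of this matrix, a basis $I_0\subset I$ of the rows in $I$, and $d$ columns spanning the column space. There are at most $18^n$ choices. Fix one, and let $s=|I\setminus I_0|\le a$. By Lemma \ref{lem: core}, we may assume that $|I|\le T_1a\le\eta n$.

Expose the rows in $I_0$. For each $i\in I\setminus I_0$, the vector $Y_i$ has to lie in $\TT$ and in a known affine subspace of dimension at most $\eta n$. By Lemma \ref{lem: Odlyzko}, this has probability at most $e^{-(h-5\eta\Lambda)n}=e^{-(h-\e/2)n}$.

Next, expose the rest of the $d$ chosen columns. This determines the column span, which has to be $(T_1,a-s)$-spread with sets disjoint from $I$. There are at least $\delta n$ other columns, and their entries outside $I$ are still unexposed. By Lemma \ref{lem: Fourier}(a), they all belong to this span with probability at most $(C_0/T_1)^{(a-s)\delta n/2}\le e^{-h(a-s)n}$.

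Thus $\P(\EE')\le18^ne^{-(h-\e/2)an}$, and so $\P(\EE_d)\le18^n2^ae^{-\e an/2}$.
\end{proof}

We now choose $S$ to suit the subspace which has to be guessed.

\begin{lemma}[Trichotomy]\label{lem: trichotomy}
Fix $T$, $K\ge1$ and $\zeta\in(0,1)$, and let $b/n$ be small. Let $V$ be $(T,b)$-spread with sets $F_t$, and assume that $\rho=\rho(V)>0$. Then there are sets $S_0\subset S$ as above such that all $F_t$ lie in $S\setminus S_0$, the set $J=[n]\setminus S$ has at least $\eta n$ elements, and one of the following holds.
\begin{enumerate}[\rm(I)]
\item $\norm{f_{S,V}}_\infty\ge e^{Kb}\rho$.
\item $\norm{f_{S,V}}_\infty\le e^{Kb}\rho$ and $g_{S,V}(0)\le e^{-Kb}\rho$.
\item $g_{S,V}(0)\ge e^{-Kb}\rho$ and $g_{S\cup\{i\},V}(0)\ge(1-\zeta)g_{S,V}(0)$ for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $F=\bigcup_tF_t$ has $Tb\le\eta n$ elements. Choose $S_0$ disjoint from it, and start with $S=S_0\cup F$. If (I) fails, then $g_{S,V}(0)\le\norm{f_{S,V}}_\infty\le e^{Kb}\rho$. By \eqref{eq: averaging}, these bounds persist when $S$ grows. As long as (II) and (III) both fail, we have $g_{S,V}(0)>e^{-Kb}\rho$, and we can add to $S$ an index which multiplies $g_{S,V}(0)$ by at most $1-\zeta$. This can happen at most $2Kb/\zeta+1\le\eta n$ times. At the end, $|J|\ge\lfloor4\eta n\rfloor-2\eta n\ge\eta n$.
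\end{proof}

\begin{lemma}[Construction of the guess]\label{lem: guess}
Let $K$ be sufficiently large in terms of $\e$. There is $T$ such that for small $b/n$, some guess with $\E Z\le2^{n+1}$ has value at least
\[
 6^{-n-1}e^{-hn}e^{KbN/2}
\]
at every $(T,b)$-spread subspace $V$ with $\rho(V)\ge\rho_0$.
\end{lemma}

\begin{proof}
Choose $r\ge2$ so large that $2r\le(r/e)^{3/2}$ and $\frac{1-\beta}{32}(r/e)^{1/4}\ge e^{3K}$. Set
\[
 T=\lceil C_0r\rceil,\qquad\zeta=\frac{1-\beta}{4r},\qquad G=(r/e)^{b/2}.
\]
We describe a random procedure which does not depend on $V$. It first picks uniformly at random a pair $S_0\subset S$ for which $J=[n]\setminus S$ has at least $\eta n$ elements, and one of the labels (I), (II), (III).

For the analysis, fix $V$ and write $\rho=\rho(V)$. With probability at least $3^{-n-1}$, the initial choice is the one provided for $V$ by Lemma \ref{lem: trichotomy}. We estimate the value conditionally on this, and abbreviate
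\[
 f=f_{S,V},\qquad g=g_{S,V},\qquad\rho_S=\norm f_\infty\ge\rho\ge\rho_0.
\]

\smallskip
\emph{The first stage.} The procedure samples $Y_0,Y_1,\ldots$ and stops at the first $d<d_0$ for which $\EE_d$ occurs. In this event it outputs $(W,Z)=(U_d,e^{c_1n^2})$. By Lemma \ref{lem: wide}, such early stops contribute at most $n$ to $\E Z$. If there is no early stop, it sets $d=d_0$ and enters the second stage with $(W,Z)=(U_{d_0},1)$.

Let $y_*$ be a coset of $V$ with $f(y_*)=\rho_S$. Let $\GG_i$ be the event that $Y_0\etc Y_i\in y_*\cap\TT$ and $\dim U_i=i$. On $\GG_i$ we have $U_i\subset V$. On $\GG_i\setminus\EE_i$, the conditional probability of $\GG_{i+1}$ is
\[
 \rho_S-f_{S,U_i}(Y_0+U_i)\ge\rho_S-\rho_0/2\ge\rho_S/2.
\]
Hence the sequence $\one_{\GG_i}(2/\rho_S)^i$, stopped at $d$, is a submartingale. Since $\P(\GG_0)=\rho_S\ge e^{-hn}$,
\begin{equation}\label{eq: first stage}
 \E\big[\one_{\GG_d}\,\rho_S^{-d}\big]\ge2^{-n}e^{-hn}.
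\end{equation}
It is thus enough to show that on $\GG_d$, the value conditioned on the first stage is at least
\begin{equation}\label{eq: target}
 \rho_S^{-d}\,e^{KbN/2}.
\end{equation}
After an early stop, this value is $e^{c_1n^2}\rho^{-d}$, which exceeds \eqref{eq: target} for small $b/n$. From now on, we assume that $d=d_0$ and $\GG_{d_0}$ occurs.

\smallskip
\emph{The second stage, label} (I). The procedure outputs $(U_{d_0},1)$. The conditional value is $\rho^{-d_0}\ge\rho_S^{-d_0}e^{Kbd_0}$, which exceeds \eqref{eq: target}.

\smallskip
For the other two labels, the second stage consists of $N$ steps. Let $U=W\cap\R^S$ at the start of a step. During the step, the procedure \emph{bets} on an event. This means that if the event occurs, then $Z$ is divided by the conditional probability of this event given the past; otherwise $Z$ is unchanged. A bet at most doubles the expectation of $Z$, so in the end $\E Z\le n+2^N\le2^{n+1}$.

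The procedure then replaces $W$ by $W+\Span(v,v')$ for certain $v\in\R^n$ and $v'\in\R^S$. We call the step \emph{successful} if $v,v'\in V$ and $P_Jv\notin P_JW$. A successful step is \emph{single} if $v'\in U$, and \emph{double} otherwise. A single step increases $\dim W$ by $1$. A double step increases $\dim W$ by $2$ and $\dim U$ by $1$. Therefore, there are at most $|S|-d_0\le N/8$ double steps.

\smallskip
\emph{The second stage, label} (II). Before the first step, the procedure samples a copy $X^*$ of $X$. At each step, it samples a fresh copy of $X_J$ and two fresh copies $Y,Y'$ of $X_S$. It bets on the event that $Y,Y'\in\TT$ and $Y-Y'\in U$, and takes
\[
 v=Y+X_J-X^*,\qquad v'=Y-Y'.
\]

With probability at least $\rho$, we have $f_{[n],V}(X^*+V)\ge\rho$. Condition on such $X^*$, and assume that all previous steps were successful. By Lemma \ref{lem: Odlyzko}, $X_J-X_J^*\in P_JW$ with probability at most $\beta^{|J|-N}\le\beta^{\eta n/2}$. By \eqref{eq: averaging} and Jensen's inequality, the probability that the step is successful and $Y,Y'\in\TT$ is
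\[
 \E\big[f(X^*-X_J+V)^2\,\one_{\{X_J-X_J^*\notin P_JW\}}\big]\ge\rho^2-\beta^{\eta n/2}e^{2Kb}\rho^2\ge\rho^2/2.
\]
If such a step is double, it multiplies $Z\rho^{-\dim W}$ by $\rho^{-2}$. If it is single, then the bet is won. The event of the bet has probability $g_{S,U}(0)\le g(0)\le e^{-Kb}\rho$, so $Z\rho^{-\dim W}$ is multiplied by at least $e^{Kb}\rho^{-2}$. The conditional value is therefore at least
\[
 \rho^{-d_0}\,e^{-hn}\,2^{-N}e^{7KbN/8}.
\]
This exceeds \eqref{eq: target} if $K$ is large in terms of $\e$.

\smallskip
\emph{The second stage, label} (III). The steps are indexed by the first $N$ elements $i$ of $J$. At step $i$, the procedure samples the difference $\Delta$ of two independent copies of $\xi$, and four independent copies $Y^{(1)}\etc Y^{(4)}$ of $X_S$. Let $D=Y^{(1)}-Y^{(2)}$ and $D'=Y^{(3)}-Y^{(4)}$. The procedure bets on the event that all four vectors lie in $\TT$ and
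\[
 D+U=D'+U\in Q,\qquad\text{where }Q=\{z:g_{S,U}(z)\ge(1-1/r)g_{S,U}(0)\}.
\]
It takes $v=D-\Delta e_i$ and $v'=D-D'$.

Assume that all previous steps were successful. Then $U\subset V$, so $U$ is $(T,b)$-spread with the same sets $F_t\subset S\setminus S_0$. By Lemma \ref{lem: Fourier}(b), the event of the bet has probability
\begin{equation}\label{eq: bet}
 \sum_{z\in Q}g_{S,U}(z)^2\le\frac{4g_{S,U}(0)}G\le\frac{4g(0)}G.
\end{equation}
Condition (III) says that $\E g(\Delta e_i+V)\ge(1-\zeta)g(0)$. Also, $\P(\Delta=0)\le\beta$. By Markov's inequality, with probability at least $(1-\beta)/2$ we have
\[
 \Delta\ne0\quad\text{and}\quad g(y)\ge\Big(1-\frac1{2r}\Big)g(0),\qquad\text{where }y=\Delta e_i+V.
\]
Fix such $\Delta$. The step is then successful whenever $D,D'\in y$. We follow the quantity
\[
 \Psi=\one_{\{\text{all steps so far were successful}\}}\,Z\rho^{-\dim W}(2rG)^{\#\{\text{double steps so far}\}}.
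\]

Suppose that some coset $z\subset y$ of $U$ satisfies $g_{S,U}(z)\ge(1-\frac1{2r})g(y)$. Then $g_{S,U}(z)\ge(1-1/r)g(0)$, and in particular $z\in Q$. With probability at least $g(0)^2/4$, the four vectors lie in $\TT$ and $D,D'\in z$. In this event the step is single and the bet is won. By \eqref{eq: bet}, the expected factor by which $\Psi$ is multiplied is at least
\[
 \frac{g(0)^2}4\cdot\frac G{4g(0)}\cdot\frac1\rho\ge\frac{Ge^{-Kb}}{16}.
\]
If there is no such coset, then with probability at least $g(y)^2/(2r)\ge g(0)^2/(8r)$, the vectors $D,D'$ lie in $y$ and in different cosets of $U$. In this event the step is double, so the expected factor is at least
\[
 \frac{g(0)^2}{8r}\cdot\frac{2rG}{\rho^2}\ge\frac{Ge^{-2Kb}}4.
\]
Thus every step multiplies $\E\Psi$ by at least $\frac{1-\beta}{32}Ge^{-2Kb}$. There are at most $N/8$ double steps, and $2rG\le G^4$. So the conditional value is at least
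\[
 \rho^{-d_0}\Big(\frac{1-\beta}{32}\,G^{1/2}e^{-2Kb}\Big)^N\ge\rho^{-d_0}e^{KbN}.
\]
This exceeds \eqref{eq: target}, and the lemma follows from \eqref{eq: first stage}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: spread}]
Apply Lemma \ref{lem: swap} with $u=\lceil(M+3)b/c_0\rceil$ and the guess of Lemma \ref{lem: guess}. The probability in question is at most
\[
 e^{-(M+1)bn}+\exp\big(C_Mbn-KbN/2\big),
\]
where $C_M$ does not depend on $K$. Since $N\ge\eta n/3$, it remains to choose $K$ large in terms of $\e$ and $M$.
\end{proof}

\begin{corollary}\label{cor: redundant}
In the setting of Proposition \ref{prop: spread}, consider the event that $V$ is $(T,b)$-spread and some $l$ typical rows can be deleted simultaneously without changing $V$. Its probability is at most $e^{-Mbn}+m^le^{-(h-\e)ln}$.
\end{corollary}

\begin{proof}
Fix the $l$ rows and condition on the others. If their span $V$ satisfies $\rho(V)<e^{-(h-\e)n}$, then the $l$ rows are typical and belong to $V$ with probability at most $e^{-(h-\e)ln}$. Take the union bound, and apply Proposition \ref{prop: spread} to the full matrix.
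\end{proof}

\section{Rank of a random matrix}\label{sec: rank}

We now fix the parameters. In the uniform case, let $\e=h/100$. Otherwise, use \eqref{eq: gap h} to choose $0<\e<\min(1,h)$ with
\begin{equation}\label{eq: eps}
 (1-\e)(h-\e)>\log(1/\kappa_1).
\end{equation}
Put $M=10h$ and $C_1=(M+2)/c_0$. Take an integer $T\ge C_1/\e$ for which Proposition \ref{prop: spread} holds with these $\e$ and $M$. Cores and the function $\psi$ refer to this $T$ from now on.

The next two lemmas show that dependencies outside the core are too expensive to affect the main term.

\begin{lemma}\label{lem: outside}
There is $c>0$ such that the following holds for small $k/n$. Let $0\le s<k$ and $|I|\le Ts$, and condition on a value of $A_I$ for which $\nul(I)=s$. Let $\EE$ be the event that $\rank(A)=n-k$ and $I$ is a core of $A$.
\begin{enumerate}[\rm(a)]
\item If $\xi$ is not uniform, then $\P\big(\EE,\ \psi(A^\top)\le\psi(A)\big)\le e^{-cn}\kappa_1^{(k-s)n}$.
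\item If $\xi$ is uniform and $s>k/10$, then $\P(\EE)\le e^{-cn}\kappa_1^{(k-s)n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=k-s$, $j=|I|-s$ and $n'=n-|I|=n-o(n)$. Choose an invertible $j\times j$ submatrix $A_{I_0,J_0}$ of $A_I$, and condition also on the columns in $J_0$. The Schur complement
\[
 B=A_{I^c,J_0^c}-A_{I^c,J_0}\,A_{I_0,J_0}^{-1}\,A_{I_0,J_0^c}
\]
is then a shifted i.i.d. matrix of size $n'\times(n'+s)$. Gaussian elimination shows that $\ker B^\top=P_{I^c}\ker A^\top$, and that
\begin{equation}\label{eq: Schur}
 \nul_{B^\top}(J)=\nul_{A^\top}(J_0\cup J)\qquad\text{for all }J\subset J_0^c.
\end{equation}
On $\EE$, the column span of $B$ is therefore $(T,a)$-spread by Lemma \ref{lem: core}, and any basis chosen among the columns of $B$ omits exactly $k$ of them.

In case (b), all columns are typical, $k\ge10a/9$ and $\kappa_1=e^{-h}$. Corollary \ref{cor: redundant}, applied to $B^\top$ with $b=a$ and $l=k$, gives
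\[
 \P(\EE)\le e^{-Man'}+\big(ne^{-0.99hn'}\big)^k\le e^{-1.05han}.
\]

In case (a), let $J$ be the set of atypical columns of $B$. By \eqref{eq: atypical},
\[
 \P(|J|>C_1a)\le2^{2n'}e^{-c_0C_1an'}\le e^{-Man'}.
\]
Assume that $|J|\le C_1a$, that $\EE$ occurs, and that $\psi(A^\top)\le\psi(A)=s-|I|/T$. Then \eqref{eq: Schur} gives
\[
 \nul_{B^\top}(J)\le\psi(A^\top)+\frac{j+|J|}T\le s+\e a.
\]
Extend a basis of the columns in $J$ to a basis of all columns of $B$. At most $s+\e a$ of the $k$ omitted columns are in $J$, so at least $l=\lceil(1-\e)a\rceil$ of them are typical. By Corollary \ref{cor: redundant}, the probability in (a) is at most
\[
 2e^{-Man'}+n^ae^{-(1-\e)(h-\e)an'}.
\]
The claim now follows from \eqref{eq: eps}.
\end{proof}

\begin{lemma}\label{lem: two-sided}
Let $\xi$ be uniform, let $k\ge2$, and let $k/n$ be small. The probability that $\rank(A)=n-k$ and both $A$ and $A^\top$ have cores of nullity at most $k/10$ does not exceed $q^{-1.2kn}$.
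\end{lemma}

\begin{proof}
Put $l=\lfloor k/2\rfloor\ge k/3$ and $b=\lceil0.4k\rceil$. On the event in question, the row span $V$ of $A$ is $(T,b)$-spread by Lemma \ref{lem: core} applied to $A^\top$. By Proposition \ref{prop: spread}, we may assume that $\rho(V)<q^{-0.99n}$, at the cost of probability $e^{-Mbn}\le q^{-4kn}$.

Choose a set $R$ of $l$ rows whose deletion does not change $V$, and let $A'$ be the remaining $(n-l)\times n$ matrix. We claim that its column span is also $(T,b)$-spread. Let $s\le k/10$ be the nullity of a core of $A$, and let $F_t$ be the sets given by Lemma \ref{lem: core}. The restriction of $P_{F_t}$ to $\ker A^\top$ has a kernel of dimension $s$. The space $\ker(A')^\top$ consists of the vectors of $\ker A^\top$ vanishing on $R$, and has dimension $k-l$. So its image under $P_{F_t}$ has dimension at least $k-l-s\ge b$. Hence it projects onto $\R^{F_t'}$ for some $b$-element set $F_t'\subset F_t\setminus R$, which proves the claim.

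Fix $R$. Since $A'$ has rank $n-k$, some $k$ of its columns can be deleted without changing its column span. By Corollary \ref{cor: redundant}, the matrix $A'$ has these properties with probability at most $q^{-4k(n-l)}+n^kq^{-0.99k(n-l)}$. Given $A'$ with $\rho(V)<q^{-0.99n}$, the rows in $R$ belong to $V$ with probability at most $q^{-0.99ln}$. The total probability is at most
\[
 q^{-4kn}+n^lq^{-0.99ln}\big(q^{-4k(n-l)}+n^kq^{-0.99k(n-l)}\big)\le q^{-1.2kn},
\]
because $0.99(k+l)\ge1.32k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $k/n$ be small, with $k\ge2$ in the uniform case. Define
\[
 \MM=\sum_W\P(X\in W)^n,
\]
where $W$ runs over the elementary subspaces of $\R^n$ of codimension $k$. We first check that $2\MM$ is the main term of the theorem.

In the non-uniform case this is immediate, since $W$ determines the $k+1$ signs up to a common flip. In the uniform case, $\P(X\in W)=q^{-k}$. A subspace $W$ is specified by a set of $z$ vanishing coordinates, a partition of the other coordinates into $n-k$ classes, and one of $\gamma^{k-z}$ choices of relative signs. There are at least $(n-k)^k$ such subspaces, since each of the first $k$ coordinates can be equated to any of the last $n-k$. Thus in both cases
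\begin{equation}\label{eq: M lower}
 \MM\ge e^{-o(n)}\Theta_k.
\end{equation}

\smallskip
\emph{Rank equal to $n-k$.} Assume that $\rank(A)=n-k$. Choose cores of $A$ and $A^\top$, and denote their nullities by $s$ and $t$. A core has at most $Tk$ elements, so there are $e^{o(n)}$ possibilities for it.

Consider first the event that $s,t<k$. In the non-uniform case we may assume, by symmetry, that $\psi(A^\top)\le\psi(A)$. In the uniform case, Lemma \ref{lem: two-sided} covers $s,t\le k/10$, and otherwise we may assume that $s>k/10$. We bound the probability that a given set is $T$-dense with nullity $s$ by Proposition \ref{prop: dense}, or by $1=\Theta_0$ if $s=0$, and then apply Lemma \ref{lem: outside}. In view of \eqref{eq: Theta}, the resulting contribution is at most
\[
 \sum_{s<k}e^{o(n)}\Theta_s\cdot e^{-cn}\kappa_1^{(k-s)n}\le e^{-cn/2}\Theta_k.
\]

If $s=k$, then the column span of $A$ is the direct sum of the column span of $A_I$ and $\R^{I^c}$, where $I$ is the core. It is elementary whenever the column span of $A_I$ is, so Proposition \ref{prop: dense} applies. The case $t=k$ is symmetric. Altogether,
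\begin{equation}\label{eq: rough}
 \P(\rank(A)=n-k)\le e^{o(n)}\Theta_k,
\end{equation}
and
\begin{equation}\label{eq: structure}
 \P\left(\begin{array}{c}\rank(A)=n-k,\text{ and neither the row span}\\ \text{nor the column span of $A$ is elementary}\end{array}\right)\le e^{-cn}\Theta_k.
\end{equation}

\smallskip
\emph{Smaller rank.} By \eqref{eq: rough}, there is $c_2>0$ such that $\P(\rank(A)=n-k')\le\beta^{-n/4}\Theta_{k'}$ for $2\le k'\le c_2n$. For any $k'$, Lemma \ref{lem: Odlyzko} gives $\P(\rank(A)\le n-k')\le2^n\beta^{(k')^2}$, since some $k'$ rows must lie in the span of the others. Using \eqref{eq: Theta}, we conclude that for small $k/n$,
\begin{equation}\label{eq: smaller}
 \P(\rank(A)<n-k)\le\beta^{-n/4}\sum_{i\ge1}(n\beta^n)^i\Theta_k+2^n\beta^{c_2^2n^2}\le e^{-cn}\Theta_k.
\end{equation}
The column span of $A$ is an elementary subspace of codimension $k$ with probability at most $\MM$, and the same holds for the row span. So \eqref{eq: M lower}, \eqref{eq: structure} and \eqref{eq: smaller} yield
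\[
 \P(\rank(A)\le n-k)\le(2+e^{-c'n})\MM.
\]

\smallskip
\emph{The lower bound.} For an elementary $W$ of codimension $k$, let $\mathcal A_W$ be the event that all columns of $A$ lie in $W$. By a \emph{coincidence} among vectors we mean that one of them vanishes, or that two of them are equal or opposite. Let $\mathcal A_W'\subset\mathcal A_W$ be the event that, in addition, the columns have no coincidences, and the rows have only those forced by $W$. The events $\mathcal A_W'$ and their counterparts for $A^\top$ are pairwise disjoint, and each implies $\rank(A)\le n-k$.

Choose $n-k$ coordinates which parametrize $W$, and condition on $\mathcal A_W$, assuming that it has positive probability. The corresponding rows are independent. They are copies of $X$, with one exception: when $\xi$ is not uniform and $W$ identifies $k+1$ coordinates, the row representing this group has a different law.

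The event $\mathcal A_W'$ can fail only through a coincidence among these $n-k$ rows or among the columns. There are at most $4n^2$ such coincidences. Each has conditional probability at most $\beta^{n-k-1}$, except for the vanishing of the exceptional row. The latter means that $k+1$ given rows of $A$ are zero, which has unconditional probability $p(0)^{(k+1)n}\le\beta^n\Theta_k$. Only $e^{o(n)}$ subspaces $W$ have an exceptional row. By \eqref{eq: M lower},
\[
 \P(\rank(A)\le n-k)\ge2\big(1-4n^2\beta^{n-k-1}\big)\MM-e^{o(n)}\beta^n\Theta_k\ge(2-e^{-c'n})\MM.
\]

This proves (i) and (ii). Finally, a matrix whose column span is elementary of codimension $k$ has exactly $n-k$ distinct non-zero rows up to sign. Hence the last assertion of the theorem follows from \eqref{eq: structure}, \eqref{eq: smaller} and the lower bound.
\end{proof}

We conclude with the application announced in Section \ref{sec: intro}.

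\begin{lemma}\label{lem: submatrices}
Let $m$ be large, and let $m\le n\le\exp(m/\log m)$. With probability at least $1-2e^{-m/4}$, the minimal rank of the $m\times m$ submatrices of an $m\times n$ i.i.d. matrix equals
\[
 m-\frac{\log(n/m)}{\log(1/\beta)}+O(1).
\]
\end{lemma}

\begin{proof}
Let $k_0=\log(n/m)/\log(1/\beta)$, and let $C\ge2$ be a large integer constant. Put $k=\lceil k_0\rceil+C=O(m/\log m)$. By \eqref{eq: rough} and \eqref{eq: smaller}, a given $m\times m$ submatrix has rank at most $m-k$ with probability at most $e^mm^k\beta^{km}\le e^{C'm}\beta^{km}$. Here $C'$ does not depend on $C$ once $m$ is large. There are at most $(en/m)^m=e^m\beta^{-k_0m}$ submatrices. If $C$ is large enough, then with probability at least $1-e^{-m}$ all of them have rank greater than $m-k$.

For the opposite bound, we may assume that $l=\lfloor k_0\rfloor-C\ge1$. Fix $x$ with $p(x)=\beta$. The number of columns whose first $l$ entries equal $x$ is binomial with mean $n\beta^l\ge2m$. By Chernoff's inequality, it is at least $m$ with probability at least $1-e^{-m/4}$. Any $m$ such columns form a matrix with $l$ equal rows, whose rank is at most $m-l+1$.
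\end{proof}

\end{document}
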